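# A SECOND MOMENT PROOF OF THE WEAK POINTWISE CONSISTENCY OF THE WINDOW ESTIMATE CROSS VALIDATED OVER BANDWIDTHS OF ORDER $n^{-1/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Collomb, Sarda and Vieu (1985) proved that the window estimate of a regression $r$, with bandwidth chosen by cross validation in $[\zeta n^{-1/5},\lambda n^{-1/5}]$, converges in probability at each point of a compact interval. They assumed a bounded response, a smooth regression and a smooth positive design density $f$. We give a short self-contained proof, which expands one square and applies the inequalities of Cauchy-Schwarz and Chebyshev. It covers every data-dependent bandwidth in this range. At a point $x$ it needs only an i.i.d. sample, a square integrable response, $f(x)>0$, and continuity of $f$ and $r$ at $x$.

**Key words and phrases:** Window estimate, nonparametric regression, cross-validation, random bandwidth, convergence in probability, partial sums of residuals.

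**Classification:** 62G05, 62G08

---

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ of real random variables. Suppose that $X$ has a density $f$, and fix a version $r$ of the regression $E(Y\mid X=\cdot)$. The window estimate of $r(x)$ with bandwidth $h>0$ is

$$(1.1)\qquad r_n(x;h)=\sum_{i=1}^n Y_i\,\mathbb 1_{\{|X_i-x|\le h/2\}}\Big/\sum_{i=1}^n \mathbb 1_{\{|X_i-x|\le h/2\}},$$

with the value $0$ when the window is empty. This is the estimate of Nadaraya (1964) and Watson (1964) for the uniform kernel.

Let $A$ be a compact interval, and write $r_{n,i}$ for (1.1) computed without the $i$-th observation. The cross validation criterion is

$$(1.2)\qquad \alpha_n(h)=n^{-1}\sum_{i=1}^n\big(Y_i-r_{n,i}(X_i;h)\big)^2\,\mathbb 1_A(X_i).$$

Following Hall (1984), Collomb, Sarda and Vieu (1985, formula (2.5)) fix constants $0<\zeta<\lambda<\infty$ and take for $\hat h$ a minimizer of $\alpha_n$ subject to

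$$(1.3)\qquad \zeta n^{-1/5}\le \hat h\le\lambda n^{-1/5}.$$

The *cross validatory window estimate* is then

$$(1.4)\qquad \hat r_n(x)=r_n(x;\hat h).$$

Since $\hat h$ depends on the responses being averaged, the usual variance computation does not apply to (1.4). This note shows that a variance computation is nevertheless enough to prove consistency.

## 2. Discussion and result

The theorem of Collomb, Sarda and Vieu (1985) states that

$$(2.1)\qquad \hat r_n(x)\xrightarrow{P.} r(x)\quad\text{as } n\to\infty$$

for every $x\in A$, under two conditions:

(i) $f$ has a positive lower bound on $A$ and, on a neighbourhood of $A$, a second derivative satisfying a Hölder condition of order $1/2$;

(ii) $Y$ is bounded and $r$ is of class $C^2$ on a neighbourhood of $A$.

Their proof imports three results. The first is the theorem of Hall (1984) that the ratio of $\hat h$ to the asymptotically optimal bandwidth tends to $1$ in probability. The second is a bracketing lemma of Collomb (1979). The third is the consistency of the density and regression estimates for nonrandom bandwidths.

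It is known that Hall's theorem can be avoided by treating all bandwidths in (1.3) together. Einmahl and Mason (2005, Theorem 2 and Remark 7) do so by means of Talagrand's inequality and an entropy bound. Dony and Einmahl (2009) treat a fixed point, also by empirical process methods. For densities, the deduction of consistency from the mere size of a random bandwidth is already in Devroye and Penrod (1984).

The shortest earlier route to (2.1) that we know passes through Bettinger, Portier and Saumard (2025, Theorems 2 and 4). They bound the error of a data-dependent local average by the oscillation of $r$ plus an average of residuals. They control the latter by an exponential inequality for sub-Gaussian residuals, made uniform through the shattering coefficient of the class of windows. Hoeffding's lemma on bounded variables and a count of the observations in the window then give (2.1).

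We keep this standard decomposition and the count, and replace the rest by one algebraic identity. The window contains of the order of $n^{4/5}$ observations, so it suffices that the sum of its residuals be of smaller order. Expanding a square bounds this sum by a quantity of order $n^{3/4}$, for all intervals at once, and $3/4<4/5$. The proof needs no exponential or higher moments, no union bound over windows and no bracketing of $\hat h$. It does not give the sharp rates or the multivariate results of the later works cited above.

**Theorem.** *Suppose that $EY^2<\infty$. Let $x$ be a point at which $f$ and $r$ are continuous and $f(x)>0$. Then (2.1) holds for every random bandwidth $\hat h$ satisfying (1.3), and in particular for the cross validatory one.*

Conditions (i) and (ii) imply these hypotheses at every point of $A$, end points included. The theorem therefore contains that of Collomb, Sarda and Vieu, for all $0<\zeta<\lambda<\infty$ and any choice among the minimizers of (1.2) subject to (1.3).

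**Remark on uniform convergence.** If the hypotheses of the theorem hold at every $x\in A$, a few more lines (§3.3) give

$$(2.2)\qquad \sup_{x\in A}|\hat r_n(x)-r(x)|\xrightarrow{P.}0 .$$

Hence also $\int_A(\hat r_n-r)^2f\xrightarrow{P.}0$, a property which the 1985 paper mentions without proving it. Under stronger moment conditions, Einmahl and Mason (2005) obtain almost sure uniform convergence.

**Remark on the range of the bandwidth.** The abstract and introduction of the 1985 paper describe a minimization over all $h>0$, but its theorem is stated under (1.3), as is ours. This constraint cannot simply be deleted, as the following degenerate example shows.

Take $X$ uniform on $[-2,2]$, $A=[0,1]$ and $Y=\xi\,\mathbb 1_{\{X<0\}}$, where $\xi$ is a symmetric random sign independent of $X$. Then $r=0$, and (i) and (ii) hold. Put $\tilde h=2\min_i|X_i|$. A window of width $\tilde h$ centred at an observation in $A$ lies in $[0,\infty)$, so $\alpha_n(\tilde h)=0$ and $\tilde h$ is a global minimizer. The window centred at $0$ almost surely contains a single observation, which is negative with probability $1/2$. Thus $P(|r_n(0;\tilde h)|=1)=1/2$ for every $n$.

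## 3. Proof

Put $e_i=Y_i-r(X_i)$ and $\sigma^2=Ee_1^2\le EY^2$, and define

$$S_k=\sum_{i:\,X_i\le X_k}e_i\quad(k=1,\dots,n),\qquad M_n=\max_{1\le k\le n}|S_k| .$$

Such sums, accumulated in the order of the $X_i$, were studied by Bhattacharya (1974). The idea of bounding the error of a kernel estimate by the global maximum of a cumulative process goes back at least to Nadaraya (1965).

### 3.1. Preliminary result

The following bound is weaker than those given by the classical maximal inequalities of Kolmogorov-Doob and Rademacher-Menshov. Its advantage is that it follows directly from the familiar discrete form of $u^2=2\int u\,du$.

**Lemma.** *If $X$ has a density and $EY^2<\infty$, then $EM_n^2\le2\sigma^2n^{3/2}$.*

*Proof.* Almost surely the $X_i$ are distinct. Expand $S_k^2$ and group each product $e_ie_j$ according to the larger of $X_i$ and $X_j$. This gives

$$(3.1)\qquad S_k^2=\sum_{j:\,X_j\le X_k}\big(2e_jS_j-e_j^2\big)\le 2\sum_{j=1}^n|e_jS_j| .$$

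The last sum does not depend on $k$, so it bounds $M_n^2$. Given $X_1,\dots,X_n$, the $e_i$ are independent and centred. The cross terms in $ES_j^2$ therefore vanish, and $ES_j^2\le n\sigma^2$. By the Cauchy-Schwarz inequality $E|e_jS_j|\le\sigma^2n^{1/2}$, and summing over $j$ proves the lemma. ∎

### 3.2. Proof of the theorem

Let $N_n(x)$ be the number of observations in the smallest window allowed by (1.3), and $\omega_n(x)$ the deviation of $r$ on the largest:

$$N_n(x)=\#\{i:|X_i-x|\le\zeta n^{-1/5}/2\},\qquad \omega_n(x)=\sup_{|z-x|\le\lambda n^{-1/5}/2}|r(z)-r(x)| .$$

When $N_n(x)>0$, the error $\hat r_n(x)-r(x)$ is the average of $(r(X_i)-r(x))+e_i$ over the selected window, which contains at least $N_n(x)$ observations. The sum of the $e_i$ for which $X_i$ lies in any given interval is a difference of two of the numbers $0,S_1,\dots,S_n$. Hence, whatever the value of $\hat h$ in (1.3),

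$$(3.2)\qquad |\hat r_n(x)-r(x)|\le\omega_n(x)+\frac{2\,n^{-4/5}M_n}{n^{-4/5}N_n(x)}\qquad\text{on }\{N_n(x)>0\}.$$

The three quantities on the right behave as follows.

(a) $\omega_n(x)\to0$, because $r$ is continuous at $x$.

(b) $n^{-4/5}M_n\xrightarrow{P.}0$, because by the lemma its second moment is at most $2\sigma^2n^{-1/10}$.

(c) $n^{-4/5}N_n(x)\xrightarrow{P.}\zeta f(x)>0$, by Chebyshev's inequality. Indeed $N_n(x)$ is binomial, its mean is equivalent to $\zeta f(x)n^{4/5}$ because $f$ is continuous at $x$, and its variance is at most its mean.

By (c), $P(N_n(x)>0)\to1$. By (a), (b) and (c), the right side of (3.2) tends to $0$ in probability. This proves (2.1). ∎

### 3.3. Proof of (2.2)

This paragraph is not needed for the theorem. Since $M_n$ does not depend on $x$, only (a) and the lower bound in (c) have to be made uniform. Continuity at each point of the compact set $A$ gives $\sup_{x\in A}\omega_n(x)\to0$, and also a constant $c>0$ such that $f\ge c$ on a neighbourhood of $A$.

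Put $\delta=\zeta n^{-1/5}/2$ and consider the $O(n^{1/5})$ cells $[l\delta,(l+1)\delta)$, $l\in\mathbb Z$, which meet $A$. For large $n$, the number of observations in each cell is binomial with a mean $m\ge cn\delta$. By Chebyshev's inequality, it is smaller than $m/2$ with probability at most $4/m=O(n^{-4/5})$. The cell containing $x$ lies in $[x-\delta,x+\delta]$, so

$$P\Big(\inf_{x\in A}N_n(x)\ge c\,\zeta\, n^{4/5}/4\Big)\ge1-O(n^{-3/5}).$$

Together with (3.2) and (b), this gives (2.2). ∎
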